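# Weak Proxies Need a Large Pool: Minimax Limits of Auditing Arbitrary Classifiers with Missing Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An auditor who cannot see a sensitive attribute has to guess it with proxy models, and good guesses endanger privacy. Zhu et al. (2023) claim that three weak proxies, i.i.d. given the attribute, measure a classifier's disparity exactly. We ask whether this assumption is enough, how small the error can be when only $t$ of $C$ such proxies are evaluated per person, and how much data that takes.

*First*, the assumption is not enough. A classifier with disparity $0.46$ can be independent of three proxies of accuracy $68.85\%$. *Second*, we determine the best guarantee that can replace exactness. Fix the numbers of groups and classes, a lower bound on the group proportions, and $t\ge2$. Suppose the unknown transition matrix has smallest singular value at least $\gamma\le\min\{1/2,t^{-1/2}\}$, and the auditor sees only predictions and queried proxy outputs. The minimax error from $N$ records is then of order

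$$\min\Big\{1,\ \ \frac1{\sqrt{\gamma^2C}}+\frac1{\gamma^2\sqrt N},\ \ \min_{2\le j\le\lceil t/2\rceil}\Big[\frac1{(\gamma^2C)^{j/2}}+\frac1{\gamma^{2j-1}\sqrt N}\Big]\Big\}.$$

The lower bound covers adaptive audits. *Third*, the matching audit samples proxies at random and needs no independence between proxy errors and the classifier.

## 1 Introduction

Group fairness is often measured on data from which the groups are missing. The usual remedy is to predict them, although accurate predictions reveal the information that was meant to stay private. Zhu et al. (2023) argue that inaccurate predictions are sufficient. Their Theorem 4.6 states that three informative proxies, i.i.d. given the attribute, give zero error. Unlike earlier work, they do not require the proxies' errors to be independent of the audited classifier. When more proxies are available, their Algorithm 2 samples three for each record, and their guidelines give the number of proxies little weight.

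That sampling step separates two quantities. One is the size $C$ of the pool of proxies. The other is the number $t$ evaluated on any one person, which limits what the auditor learns about that person. We study three questions: (1) Does independence between proxies determine the disparity? (2) If it does not, what is the best accuracy for given $C$ and $t$? (3) How many records does that accuracy cost?

We answer them for fixed numbers of groups and classes, with group proportions bounded below. The proxy strength is $\gamma\le1/2$, and the results about $t$ assume $\gamma^2t\le1$.

- *No finite pool gives exactness.* The worst-case error of every audit is at least of order $e^{-O(\gamma^2C)}$, even if the transition matrix is known. In particular, Theorem 4.6 of Zhu et al. fails under its stated requirements (Theorem 3.1).
- *A budget imposes a polynomial limit.* For fixed $t$ and $\gamma^2C\ge1$, a disparity of order $(\gamma^2C)^{-\lceil t/2\rceil/2}$ can be invisible to every $t$ proxies. Each step towards this limit has an unavoidable cost in records (Theorem 3.2).
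- *A matching audit.* Random sampling from the pool attains these bounds. This gives the minimax rate jointly in $\gamma$, $C$ and $N$ (Theorems 4.1 and 4.3).
- *Guidelines.* We list the budgets, pools and sample sizes that can deliver a given accuracy, and bound the information leaked per person for symmetric proxies.

Section 2 sets up the problem. Section 3 gives the lower bounds, and Section 4 gives the audit and the minimax theorem. Section 5 reviews earlier work and Section 6 concludes. Proofs are in the appendix.

## 2 Preliminaries

Let $A\in[M]$ be the sensitive attribute, $F=f(X)\in[K]$ the prediction, and $W_c=g_c(X)\in[M]$ the output of proxy $c\in[C]$, where $M,K\ge2$. Write $W=(W_1,\dots,W_C)$ and

$$p_a=\mathbb P(A=a),\qquad H[a,k]=\mathbb P(F=k\mid A=a),$$
$$T[a,w]=\mathbb P(W_1=w\mid A=a),\qquad T_k[a,w]=\mathbb P(W_1=w\mid A=a,F=k).$$

**Definition 2.1 (Demographic disparity).**
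$$\Delta=\frac1{M(M-1)K}\sum_{a,a',k}\big|H[a,k]-H[a',k]\big|\in[0,1].$$

**Definition 2.2 (Proxy class).** Fix $p_0\in(0,\frac1{2M}]$. The class $\mathcal P(\gamma,C)$ contains the laws of $(A,F,W)$ such that:

1. $W_1,\dots,W_C$ are i.i.d. given $A$.
2. Every $p_a\ge p_0$, and the smallest singular value of $T$ is at least $\gamma$.
3. Each $T_k$ is nonsingular, with each diagonal entry strictly largest in its row. The same holds for the other proxies.

Item 1 is Requirement 4.3 of Zhu et al., and item 3 implies their Requirement 4.2. Our upper bounds never use item 3, so all results also hold without it. Every such law arises from fixed deterministic models: take $X=(F,W)$ and let $f,g_1,\dots,g_C$ read off its coordinates.

The basic example is the symmetric matrix $S_\gamma=\frac{1-\gamma}M\mathbf 1\mathbf 1^\top+\gamma I$, whose rows we call $r_a$. For $M=2$ it has accuracy $(1+\gamma)/2$.

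**Definition 2.3 (Budgeted audit).** A budget-$t$ audit receives the predictions $F$ of $N$ i.i.d. records and evaluates at most $t$ proxies on each record. It may choose proxies randomly and adaptively, and may return to earlier records. It then outputs $\widehat\Delta$. The minimax error is
$$\mathsf{Err}^*=\inf_{\text{audits}}\ \sup_{\mathcal P(\gamma,C)}\mathbb E|\widehat\Delta-\Delta|.$$

**Standing Assumptions and Notation.** Put
$$\lambda=\gamma^2C,\qquad\tau=\gamma^2t.$$
These measure the information in the whole pool and the information drawn per person. We assume $0<\gamma\le1/2$, $2\le t\le C$, $\tau\le1$ and $N\ge2$. The letter $L$ and the symbol $O(\cdot)$ stand for constants depending only on $M,K,p_0$, which may change from line to line. The vectors $e_a$ form the standard basis.

The rates are built from $b_0=1$, $v_0=0$ and, for $j\ge1$,
$$b_j=\Big(\frac j\lambda\Big)^{j/2},\qquad u_j=\frac{(j/\tau)^{j-1/2}}{\sqrt N},\qquad v_1=\frac1{\tau\sqrt N},\qquad v_j=u_j\quad(j\ge2).$$
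Finally, let $J=\min\{\lceil t/2\rceil,\lfloor\lambda\rfloor\}$.

## 3 Independent Proxies Can Hide Disparity

We begin with an auditor who evaluates every proxy.

**Theorem 3.1 (Hidden disparity).** For every $C$ and $\gamma\le1/2$, there are two laws in $\mathcal P(\gamma,C)$, both with $T=S_\gamma$ and uniform $p$, that have the same law of $(F,W)$. Their disparities are $0$ and $8\omega/(MK^2)$, where
$$\omega=\sum_w\min\{r_1^{\otimes C}(w),r_2^{\otimes C}(w)\}\ge\tfrac12e^{-2M\lambda}.$$
Hence $\mathsf{Err}^*\ge2e^{-2M\lambda}/(MK^2)$ for every $N$ and every budget, including $t=C$.

**Case Study.** Take $M=K=2$ and three proxies of accuracy $0.6885$, the average accuracy in the COMPAS experiment of Zhu et al. The hidden disparity is twice the error of the majority vote:
$$\omega=2\,(3\cdot0.6885\cdot0.3115^2+0.3115^3)\approx0.461.$$
The true demographic disparities in that experiment lie between $0.20$ and $0.26$. In our example $F$ is a fair coin independent of all three proxies, and no test on the observed data can tell the two laws apart.

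**Insights.** The derivation of Zhu et al. factorizes the law of the proxies given $A$ *and* $F$, whereas their requirement conditions on $A$ alone. Our example does not apply if the proxies are assumed i.i.d. given $(A,F)$. Adding that assumption to theirs, however, gives
$$0=\operatorname{Cov}(\mathbb 1\{W_1=w\},\mathbb 1\{W_2=w\}\mid A)=\operatorname{Var}(T_F[A,w]\mid A).$$
Then $T_k=T$ for every $k$, so $W$ is independent of $F$ given $A$. This is the assumption their method was designed to avoid. We therefore keep their requirement as stated.

Theorem 3.1 forces the pool as a whole to be strong. One can still hope to use only a few of its members on each person. The next theorem gives the price of doing so.

**Theorem 3.2 (Lower bounds under a budget).** Let $\lambda\ge1$.

(a) For every integer $0\le j\le\lambda$,
$$\mathsf{Err}^*\ge L^{-(j+1)}\min\{b_j,u_{j+1}\}.$$
If $t\le2j$, then $\mathsf{Err}^*\ge L^{-(j+1)}b_j$ for every $N$. Both bounds hold even if the audit is told $T$ and $p$.

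(b) If $T$ is unknown, then $\mathsf{Err}^*\ge L^{-1}\min\{1,v_1\}$.

Part (a) constructs a classifier that is independent of every $2j$ proxies and has disparity $L^{-(j+1)}b_j$. Any disparity up to this size can be hidden in interactions of order $2j+1$ and above. A disparity $\delta$ hidden in this way moves the observed law by only about $\delta\tau^{j+1/2}$.

## 4 Sampling from a Large Pool Is Optimal

### 4.1 Proposed Algorithm

The vector $Z_c=T^{-\top}e_{W_c}$ has mean $e_A$ given $A$. A classifier can correlate with the error $Z_c-e_A$ of one proxy, but not with the errors of many independent proxies at once. For a random proxy the correlation is at most $\lambda^{-1/2}$. For a product of $j$ random errors it is at most $b_j$.

We therefore use a polynomial that equals $\mathbb 1\{A=a\}$ up to products of at least $j$ errors. The multilinear extension of majority on $d=2j-1$ bits has this property:
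$$\mathrm{Maj}_j(z_1,\dots,z_d)=\sum_{S\subseteq[d],\,|S|\ge j}\ \prod_{l\in S}z_l\prod_{l\notin S}(1-z_l).$$

To *draw $d$ blocks* for a record, we choose $d$ disjoint sets of $\lfloor t/d\rfloor$ proxies uniformly at random. We let $V_l$ be the average of $e_{W_c}$ over block $l$. For a 3-tensor $G$ and a matrix $B$, put
$$G(B)[a,b,c]=\sum_{x,y,z}G[x,y,z]B[x,a]B[y,b]B[z,c],$$
and let $\mathrm{Dg}(q)=\sum_aq_ae_a^{\otimes3}$.

**Algorithm 1 (Audit of order $j$).**

*If $j=1$:*

1. Draw two blocks per record. Let $G_k$ be the sample mean of $\mathbb 1\{F=k\}(V_1V_2^\top+V_2V_1^\top)/2$, and let $G=\sum_kG_k$.
2. If $G$ is not positive definite, output $0$. Otherwise fill column $k$ of $\widehat H$ with the eigenvalues of $G^{-1/2}G_kG^{-1/2}$.

*If $j\ge2$:*

3. On the first $\lfloor N/2\rfloor$ records, draw three blocks and let $\widehat G$ be the mean of $V_1\otimes V_2\otimes V_3$.
4. Choose $(\widehat T,q)$ to minimize $\|\widehat G(\widehat T^{-1})-\mathrm{Dg}(q)\|_F$. The minimum is over row-stochastic $\widehat T$ with smallest singular value at least $\gamma$, and probability vectors $q$ with entries at least $p_0$.
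5. On the remaining records, draw $2j-1$ blocks and compute
$$\widehat I_a=\mathrm{Maj}_j\big((\widehat T^{-\top}V_1)[a],\dots,(\widehat T^{-\top}V_{2j-1})[a]\big).$$
6. Set $\widehat H[a,k]=\operatorname{mean}(\mathbb 1\{F=k\}\widehat I_a)\big/\max\{\operatorname{mean}(\widehat I_a),p_0\}$.

In both cases, clip the entries of $\widehat H$ to $[0,1]$ and output the disparity of $\widehat H$.

The disparity is unchanged when the entries of a column of $H$ are permuted. The audit therefore never has to name the groups.

**Theorem 4.1 (Error upper bound).** For $1\le j\le J$, Algorithm 1 satisfies
$$\mathbb E|\widehat\Delta-\Delta|\le L^j(b_j+v_j)$$
on all of $\mathcal P(\gamma,C)$. If $T$ is known, Steps 5–6 with $\widehat T=T$ give the bound $L^j(b_j+u_j)$, including for $j=1$.

### 4.2 Privacy of the Audit

A large pool would reveal $A$ if it were evaluated in full. A small random part of it reveals little, even in combination with the prediction.

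**Proposition 4.2 (Leakage per person).** Suppose $T=S_\gamma$, and let $S$ be a uniformly random set of $t$ proxies. For every classifier, the conditional mutual information satisfies
$$I(A;W_S\mid F,S)\le(M-1)\tau+\frac tC\ln K.$$

### 4.3 Theoretical Guarantee

The upper and lower bounds meet.

**Theorem 4.3 (Minimax error).** Let $\Phi(\kappa)=\min_{0\le j\le J}\kappa^{j+1}(b_j+v_j)$. Under the standing assumptions,
$$\Phi(1/L)\le\mathsf{Err}^*\le\Phi(L).$$
If the audit is told $T$, the same holds with $u_1$ in place of $v_1$.

The constant $L$ does not depend on $t$. Absorbing the factors that do depend on $t$ gives the following form.

**Corollary 4.4 (Fixed budget).** Up to constants depending only on $t,M,K,p_0$,
$$\mathsf{Err}^*\asymp\min\Big\{1,\ \lambda^{-1/2}+\frac1{\gamma^2\sqrt N},\ \min_{2\le j\le\lceil t/2\rceil}\Big[\lambda^{-j/2}+\frac1{\gamma^{2j-1}\sqrt N}\Big]\Big\}.$$
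In particular, for fixed $t$ the error tends to zero if and only if $\gamma^2C\to\infty$ and $\gamma^4N\to\infty$.

**Case Study.** Take $t=3$ and $\lambda\ge1$. With unlimited data the optimal error is $\Theta(1/(\gamma^2C))$. A fourth query does not change this order, while a fifth lowers it to $(\gamma^2C)^{-3/2}$.

With finite data the error has a plateau. It stays of order $\lambda^{-1/2}$ throughout the range $\lambda\gamma^{-4}\le N\le\lambda\gamma^{-6}$. No audit can improve its order of accuracy by using the additional records in this range.

**Other Metrics.** Suppose a label $Y\in[K]$ is observed and $\mathbb P(A=a,Y=y)\ge p_0/K$ for all $a,y$. Then the same rates hold for equalized odds and equal opportunity. For the lower bounds, take $Y$ uniform and independent of everything else. For the upper bounds, insert the factor $\mathbb 1\{Y=y\}$ in Steps 1 and 6. The proofs in Appendix B allow arbitrary events, so no independence given $Y$ is needed.

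### 4.4 Guidelines for Practitioners

For a fixed budget, a small worst-case error $\alpha$ is attainable exactly when the resources meet one row below, up to constants in $C$ and $N$.

| Order | Queries per person | Pool size $C$ | Records $N$ |
|---|---|---|---|
| $1$ | $2$ | $\gamma^{-2}\alpha^{-2}$ | $\gamma^{-4}\alpha^{-2}$ |
| $2$ | $3$ | $\gamma^{-2}\alpha^{-1}$ | $\gamma^{-6}\alpha^{-2}$ |
| $3$ | $5$ | $\gamma^{-2}\alpha^{-2/3}$ | $\gamma^{-10}\alpha^{-2}$ |
| $j\ge2$ | $2j-1$ | $\gamma^{-2}\alpha^{-2/j}$ | $\gamma^{-(4j-2)}\alpha^{-2}$ |

- **When to trust a small pool.** A small pool of weak proxies certifies little unless something more is known about how the classifier relates to its errors.
- **How to protect privacy.** Use a large pool and a small budget, and draw the proxies after the classifier is fixed.
- **Which order to use.** With three queries, order 2 improves on the rate of order 1 only when $N$ exceeds the order of $C/\gamma^4$.

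## 5 Related Work

**Fairness with Missing Attributes.** Chen et al. (2019), Awasthi et al. (2021) and Prost et al. (2021) analyze the bias of proxy-based estimates. Mozannar et al. (2020) work with attributes released through a known privacy mechanism.

The closest negative result is that of Kallus et al. (2022). They show that disparities are generally unidentified from proxies, and derive sharp bounds from Fréchet couplings. Theorem 3.1 is such a coupling. What it adds is that the coupling meets the requirements of Zhu et al. Those bounds let the auditor see all proxy variables. To our knowledge, the dependence on a per-person budget in Theorems 3.2 and 4.3 is new.

**Multiple Noisy Labels.** Step 2 follows the eigenvalue method of Anderson (1954), and identification from two tests appears in Hui and Walter (1980). Step 4 is a third-moment method in the manner of Anandkumar et al. (2014) and Zhu et al. (2021). Theorem 3.2(b) uses moment matching as in Heinrich and Kahn (2018).

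Recent work identifies downstream quantities from several imperfect labels (Egami and Shin, 2026; Hanada and Futami, 2026). For example, Hanada and Futami require annotation errors that do not depend on the model's score. We allow arbitrary dependence, under which exact identification fails.

**Polynomial Methods.** Majority is a standard error-reducing polynomial (Buhrman et al., 2007). The duality between $L^1$ approximation and bounded functions with prescribed low-degree moments is used by Dachman-Soled et al. (2015) and Diakonikolas et al. (2021). We borrow both tools.

Polynomial estimation of nonsmooth functionals is developed in Cai and Low (2011). Lee and Valiant (2021) and Lin et al. (2026) estimate threshold functionals of coin mixtures under gap or margin conditions. Our constraint is different: the hidden subpopulations must add up to a mixture of product laws on a finite pool. This constraint produces the terms $b_j$.

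## 6 Conclusions and Discussions

Independence between weak proxies cannot make an audit exact. It does allow accurate audits of arbitrary classifiers with two or three queries per person, provided that the pool and the sample are large. Theorem 4.3 says how large they must be.

The results have limits. The proxies are identically distributed, $M$ and $K$ are fixed, and the constants are not optimized. When $t$ grows, the bounds agree only up to the factors $L^{\pm(j+1)}$. The budgeted lower bounds concern auditors who see predictions and queried outputs, not raw features. Large pools of independent proxies may be hard to obtain in practice. In that case, an accurate audit needs a further assumption or some true attribute labels.

# Appendix

Appendix A proves the lower bounds. Appendix B proves the upper bounds and the minimax theorem.

## A Proofs for Section 3

### A.1 Tools

Write $h(Q,Q')=\|\sqrt Q-\sqrt{Q'}\|_2$ for the Hellinger distance, so that $h^2\le\chi^2$. A function on $[M]^C$ has *degree at most $d$* if it is a sum of functions of at most $d$ coordinates each.

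We use hypercontractivity (O'Donnell, 2014, Theorem 10.21). If every outcome of every coordinate of a product measure has probability at least $\pi$, and $u$ has degree at most $d$, then $\|u\|_4\le(\sqrt3\,\pi^{-1/4})^d\|u\|_2$. Combining this with Hölder's inequality $\|u\|_2\le\|u\|_1^{1/3}\|u\|_4^{2/3}$, for $\pi=1/(2M)$, gives
$$\|u\|_2\le(18M)^{d/2}\|u\|_1.\tag{1}$$

**Lemma A.1 (Two points).** Consider two laws in $\mathcal P(\gamma,C)$ under which $W$ is exchangeable given $F$. Let $\Delta,\Delta'$ be their disparities, and let $Q,Q'$ be their laws of $(F,W_1,\dots,W_t)$. If $h(Q,Q')\le1/(2\sqrt N)$, then $\mathsf{Err}^*\ge|\Delta-\Delta'|/4$.

*Proof.* Simulate an audit by answering its $i$-th new query on a record with that record's $W_i$. The probability of a transcript is the product of the audit's own choice probabilities and one factor per record. By exchangeability, that factor does not depend on which distinct indices were queried. The simulation is therefore exact under both laws.

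It follows that the outputs are within total variation $\mathrm{TV}(Q^{\otimes N},Q'^{\otimes N})\le\sqrt N\,h(Q,Q')\le1/2$. Le Cam's bound $|\Delta-\Delta'|(1-\mathrm{TV})/2$ finishes the proof. ∎

Let $P_a=r_a^{\otimes C}$ and $\epsilon=(1,-1,0,\dots,0)\in\mathbb R^K$. Take symmetric functions $\varphi_1,\varphi_2:[M]^C\to[-1,1]$, and put $\varphi_a=0$ for $a\ge3$. The *tilted law* has $A$ uniform, $W\sim P_A$, and
$$\mathbb P(F=k\mid A,W)=\big(1+\epsilon_k\varphi_A(W)\big)/K.$$
The *null law* is the case $\varphi=0$.

**Lemma A.2 (Tilted laws).** Suppose that, for some $0\le\delta<1$ and probability vectors $\nu_1,\nu_2$,
$$\mathbb E_{P_1}[\varphi_1e_{W_1}]=\delta S_\gamma^\top\nu_1,\qquad\mathbb E_{P_2}[\varphi_2e_{W_1}]=-\delta S_\gamma^\top\nu_2.\tag{2}$$
Then the tilted law lies in $\mathcal P(\gamma,C)$ and has $\Delta=8\delta/(MK^2)$.

*Proof.* Items 1 and 2 of Definition 2.2 are immediate. Summing the coordinates in (2) gives $H[1,k]=(1+\epsilon_k\delta)/K$ and $H[2,k]=(1-\epsilon_k\delta)/K$. All other entries equal $1/K$, and the value of $\Delta$ follows.

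Next, $T_k=B_kS_\gamma$, where row $a$ of $B_k$ is $(e_a\pm\epsilon_k\delta\nu_a)/(1\pm\epsilon_k\delta)$ for $a\le2$ and is $e_a$ otherwise. Since $1-\delta\nu_a[a]>\delta(1-\nu_a[a])$, the matrix $B_k$ is strictly diagonally dominant with positive diagonal. Its rows sum to one, so $T_k=\frac{1-\gamma}M\mathbf 1\mathbf 1^\top+\gamma B_k$. This gives item 3. ∎

**Lemma A.3 (Segments of product laws).** Let $q_0,q_1$ be probability vectors with entries at least $1/(2M)$ and $\|q_1-q_0\|_\infty\le4\gamma$. Put $q_x=xq_1+(1-x)q_0$ for $x\in[0,1]$.

(i) We have $\partial_x^iq_x^{\otimes m}/i!=\sigma_{i,x}\,q_x^{\otimes m}$, where $\sigma_{i,x}$ is symmetric and has degree at most $i$. Under $q_x^{\otimes m}$ these functions are orthogonal for distinct $i$, and $\mathbb E\sigma_{i,x}^2\le(32M^2\gamma^2m)^i/i!$.

(ii) For a signed measure $\mu$ on $[M]^t$, let $\|\mu\|_*^2=\sum_w\mu(w)^2/(q_0^{\otimes t}(w)+q_1^{\otimes t}(w))$. Then
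$$\|\partial_x^iq_x^{\otimes t}/i!\|_*^2\le L(L\tau)^i/i!.$$

*Proof.* Let $\ell=(q_1-q_0)/q_x$. Under $q_x$ it has mean zero and variance at most $32M^2\gamma^2$. The product rule gives $\sigma_{i,x}=\sum_{|S|=i}\prod_{c\in S}\ell(w_c)$. Products over distinct sets $S$ are orthogonal, which proves (i).

Entrywise, $|\ln(q_1/q_0)|\le8M\gamma$. Hoeffding's lemma then gives $q_x\le q_1^xq_0^{1-x}e^{8M^2\gamma^2}$. Hence $q_x^{\otimes t}\le e^{8M^2\tau}(q_0^{\otimes t}+q_1^{\otimes t})$. Part (ii) follows from (i) and $\tau\le1$. ∎

### A.2 Proof of Theorem 3.1

Take $\varphi_1=\min(P_1,P_2)/P_1$ and $\varphi_2=-\min(P_1,P_2)/P_2$. Then $\varphi_1P_1+\varphi_2P_2=0$, so $(F,W)$ has the same law as under the null.

We check (2) with $\delta=\omega<1$. Let $\mu$ be the first marginal of $\min(P_1,P_2)/\omega$. Let $\omega'\ge\omega$ be the corresponding overlap for $C-1$ proxies. Every entry of $r_1$ and $r_2$ is at least $(1-\gamma)/M$, so $\omega\mu[w]\ge\omega'(1-\gamma)/M$. Thus every entry of $\mu$ is at least $(1-\gamma)/M$, which means that $\mu=S_\gamma^\top\nu$ for a probability vector $\nu$. Lemma A.2 applies.

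It remains to bound $\omega$. With $z=(1-\gamma)/M$,
$$\sum_w\sqrt{r_1[w]r_2[w]}=1-(\sqrt{z+\gamma}-\sqrt z)^2.$$
The square is at most $\min\{\gamma,\gamma^2/(4z)\}\le\min\{1/2,M\gamma^2/2\}$, so the sum is at least $e^{-M\gamma^2}$. By Cauchy–Schwarz,
$$\omega\ge\tfrac12\Big(\sum\sqrt{P_1P_2}\Big)^2\ge\tfrac12e^{-2M\lambda}.$$
Under one of two indistinguishable laws, any audit errs by at least half the gap between their disparities. ∎

### A.3 Proof of Theorem 3.2(a)

Put $d=2j+1$. Use Lemma A.3 with $q_1=r_1$, $q_0=r_2$ and $m=C$.

**Step 1: Cancelling low degrees.** Let $\beta_i=\binom{2j-i}j/\binom{2j}j\le1$ and $\kappa(x)=x^j(x-1)^j/(2j)!$. Integrating by parts $d$ times gives the Hermite–Obreshkov identity
$$\sum_{i=0}^j\frac{\beta_i}{i!}\big[(-1)^iu^{(i)}(1)-u^{(i)}(0)\big]=\int_0^1\kappa(x)u^{(d)}(x)\,dx.$$
Define
$$\rho_1=\sum_{i=0}^j(-1)^i\beta_i\sigma_{i,1},\qquad\rho_2=-\sum_{i=0}^j\beta_i\sigma_{i,0}.$$
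Applying the identity to $u(x)=q_x^{\otimes C}$ yields
$$\rho_1P_1+\rho_2P_2=\int_0^1\kappa(x)\,\partial_x^dq_x^{\otimes C}\,dx.\tag{3}$$
For $1\le j\le\lambda$, Lemma A.3(i) gives
$$\|\rho_a\|_{L^2(P_a)}^2\le\sum_{i\le j}\frac{(32M^2\lambda)^i}{i!}\le\Big(\frac\lambda j\Big)^je^{32M^2j}.$$
Thus $\|\rho_a\|_2\le e^{16M^2j}/b_j$. This also holds for $j=0$.

**Step 2: Making the tilt bounded.** Set $\Gamma=(18M)^{d/2}e^{16M^2j}/b_j$, so that $1\le\Gamma\le L^{j+1}/b_j$. By (1), the functional $u\mapsto\mathbb E_{P_a}[\rho_au]$ on functions of degree at most $d$ has norm at most $\Gamma$ with respect to $L^1(P_a)$.

By Hahn–Banach there is a function $\psi_a$ with $\|\psi_a\|_\infty\le\Gamma$ such that $\psi_a-\rho_a$ is orthogonal to all functions of degree at most $d$. Averaging over permutations of the coordinates makes $\psi_a$ symmetric and keeps both properties.

For $0<\delta\le1/(2\Gamma)$, put $\varphi_a=\delta\psi_a$. Since $d\ge1$,
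$$\mathbb E_{P_1}[\psi_1e_{W_1}]=r_1-\beta_1(r_1-r_2),\qquad\mathbb E_{P_2}[\psi_2e_{W_1}]=-r_2-\beta_1(r_1-r_2).$$
Here $\beta_1=1/2$ if $j\ge1$, and the $\beta_1$ terms are absent if $j=0$. So (2) holds, and the tilted law is in the class with $\Delta=8\delta/(MK^2)$.

**Step 3: What $t$ proxies see.** Let $\mu$ be the marginal of $\psi_1P_1+\psi_2P_2$ on the first $t$ coordinates. The observed law is
$$Q_\delta(k,w)=\frac1{MK}\Big[\sum_ar_a^{\otimes t}(w)+\epsilon_k\delta\mu(w)\Big],$$
so $h(Q_\delta,Q_0)^2\le\chi^2(Q_\delta\|Q_0)\le\delta^2\|\mu\|_*^2$. By (3), $\mu=\mu'+\mu''$ with
$$\mu'=\int_0^1\kappa(x)\,\partial_x^dq_x^{\otimes t}\,dx,\qquad\mu''=\sum_{a=1}^2\mathbb E_{P_a}[\psi_a-\rho_a\mid W_1,\dots,W_t]\;r_a^{\otimes t}.$$
If $t\le2j$, both terms vanish. Taking $\delta=1/(2\Gamma)$ in Lemma A.1 then proves the second claim of (a).

For general $t$, Lemma A.3(ii), $|\kappa|\le1/(2j)!$ and $d!\ge(d/e)^d$ give
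$$\|\mu'\|_*\le d\,\big(L(L\tau)^d/d!\big)^{1/2}\le L^{j+1}\big(\tau/(j+1)\big)^{j+1/2}.$$

To bound $\mu''$, note that $\psi_a-\rho_a$ is the part of the orthogonal (Hoeffding) decomposition of $\psi_a$ on sets of size greater than $d$. Its $L^2$ norm is therefore at most $\Gamma$. By symmetry, conditioning on $t$ coordinates keeps the fraction $\binom ti/\binom Ci\le(t/C)^i$ of the squared norm at level $i$. Since $t/C=\tau/\lambda$,
$$\|\mu''\|_*\le2\Gamma(\tau/\lambda)^{j+1/2}\le L^{j+1}\big(\tau/(j+1)\big)^{j+1/2}.$$
The last step uses $1/b_j\le(\lambda/j)^{j+1/2}$ when $1\le j\le\lambda$, and $\lambda\ge1$ when $j=0$.

**Wrap-up.** We have shown that $\sqrt N\,h(Q_\delta,Q_0)\le\delta L^{j+1}/u_{j+1}$. Choose
$$\delta=\min\Big\{\frac1{2\Gamma},\ \frac{u_{j+1}}{2L^{j+1}}\Big\}$$
and apply Lemma A.1. Both laws have the same $T$ and $p$. ∎

### A.4 Proof of Theorem 3.2(b)

If $\gamma>1/(M+4)$, then $\tau$ is bounded below and $v_1\le Lu_1$. Part (a) with $j=0$ then suffices. Assume from now on that $\gamma\le1/(M+4)$.

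**A family of laws.** For $\theta\in[5/4,3/2]$, let $y_1=\theta$, $y_2=-1/\theta$, and $y_a=0$ for $a\ge3$. Put
$$r(y)=\frac{1-2\gamma}M\mathbf 1+\gamma\big((1+y)e_1+(1-y)e_2\big).$$
Let $T_\theta$ be $S_{2\gamma}$ with its first two rows replaced by $r(y_1)$ and $r(y_2)$. Set
$$p_1=\frac2{M(1+\theta^2)},\qquad p_2=\theta^2p_1,\qquad p_a=\frac1M\ \ (a\ge3),\qquad H[a,k]=\frac{1+\epsilon_ky_a/2}K.$$
Let the proxies be i.i.d. given $A$ with matrix $T_\theta$, and let $F$ be independent of $W$ given $A$.

All entries of $T_\theta$ and $p$ are at least $1/(2M)$, and each row of $T_\theta$ is strictly largest on the diagonal. Also $T_\theta=B_\theta S_{2\gamma}$ with
$$\|B_\theta-I\|_F^2=\tfrac12(\theta-1)^2+\tfrac12(1-1/\theta)^2<\tfrac14.$$
The smallest singular value of $T_\theta$ is therefore at least $\gamma$, and the law is in the class. Its disparity is $2(\theta+1/\theta)/(MK^2)$, whose derivative in $\theta$ is at least $1/L$.

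**The observed law moves slowly.** Put $\Psi(y)=r(y)^{\otimes t}$ and $m_{ak}=p_aH[a,k]$. The sums
$$\sum_{a\le2}m_{ak}=\frac2{MK},\qquad\sum_{a\le2}m_{ak}y_a=\frac{\epsilon_k}{MK}$$
do not depend on $\theta$. Hence, up to terms free of $\theta$,
$$Q_\theta(k,\cdot)=\sum_{a\le2}m_{ak}\,\Omega(y_a),\qquad\Omega(y)=\Psi(y)-\Psi(0)-y\Psi'(0).$$
The quantities $m_{ak}$, $y_a$ and their derivatives in $\theta$ are bounded. Both $\Omega(y_a)$ and $\Omega'(y_a)$ are integrals of $\Psi''$, with bounded weights, over part of $[y_2,y_1]$.

Apply Lemma A.3(ii) with $i=2$ to the segment from $r(y_2)$ to $r(y_1)$. Its length in the sup norm is $\gamma(\theta+1/\theta)\le4\gamma$, so $\|\partial_\theta Q_\theta(k,\cdot)\|_*\le L\tau$. Since $Q_\theta(k,\cdot)\ge(\Psi(y_1)+\Psi(y_2))/(8MK)$, this gives $\|\partial_\theta\sqrt{Q_\theta}\|_2\le L\tau$.

Therefore $h(Q_\theta,Q_{\theta'})\le L\tau|\theta-\theta'|$. Apply Lemma A.1 with $|\theta-\theta'|=\min\{1/4,\ v_1/(2L)\}$. ∎

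## B Proofs for Section 4

### B.1 Tools

**Lemma B.1 (Random proxies decouple).** Let $\Xi\in[-1,1]$ be any function of a record. Suppose that $\psi_1,\dots,\psi_i$ satisfy $\mathbb E[\psi_l(A,W_1)\mid A]=0$ and $\mathbb E[\psi_l(A,W_1)^2\mid A]\le s$. Let $c_1,\dots,c_i$ be uniformly random distinct indices, independent of the record. Then
$$\Big|\mathbb E\Big[\Xi\prod_{l=1}^i\psi_l(A,W_{c_l})\Big]\Big|\le(si/C)^{i/2}.$$

*Proof.* The average of the product over the indices is $\binom Ci^{-1}\sum_{|S|=i}U_S$, where $U_S$ averages over the orderings of $S$. Given $A$, the $U_S$ are orthogonal and have second moment at most $s^i$. The average therefore has second moment at most $s^i/\binom Ci\le(si/C)^i$. Apply Cauchy–Schwarz. ∎

Write $Z_c=e_A+D_c$. Then $\mathbb E[D_c\mid A]=0$ and $\mathbb E[\|D_c\|^2\mid A]\le\gamma^{-2}$. When $d$ blocks are drawn, the vectors $\bar Z_l=T^{-\top}V_l$ are independent given $A$ and the indices. Since $\lfloor t/d\rfloor\ge t/(2d)$,
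$$\mathbb E[\|\bar Z_l\|^2\mid A]\le1+2d/\tau\le3d/\tau.\tag{4}$$
When we take the expectation of $\Xi$ times a multilinear function of the blocks, we may replace the blocks by single proxies with uniformly random distinct indices.

**Lemma B.2 (Recovering the inverse).** Let $\xi=\|\widehat G(T^{-1})-\mathrm{Dg}(p)\|_F$ and $R=T\widehat T^{-1}$. Then $\mathbb E\xi\le L\tau^{-3/2}/\sqrt N$. There is a constant $\xi_0>0$ such that, if $\xi\le\xi_0$, then $R$ is within $L\xi$ of a permutation matrix in operator norm.

*Proof.* The tensor $\widehat G(T^{-1})$ is the sample mean of $\bar Z_1\otimes\bar Z_2\otimes\bar Z_3$, whose expectation is $\mathrm{Dg}(p)$. The first claim follows from (4).

The pair $(T,p)$ is feasible in Step 4. Hence
$$(\mathrm{Dg}(p)+E)(R)=\mathrm{Dg}(q)+E',\qquad\|E\|_F,\|E'\|_F\le\xi.$$
Write $\Lambda_p,\Lambda_q$ for the diagonal matrices of $p,q$. Sum over the third index and use $R\mathbf 1=\mathbf 1$ to get
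$$R^\top(\Lambda_p+O(\xi))R=\Lambda_q+O(\xi).$$
For small $\xi_0$ this shows that $\|R\|\le L$.

Put $U=\Lambda_p^{1/2}R\Lambda_q^{-1/2}$, and let $\Sigma_b$ be the diagonal matrix of column $b$ of $R$. The last display and the $b$-th slice of the tensor identity become
$$U^\top U=I+O(\xi),\qquad U^\top\Sigma_bU=e_be_b^\top+O(\xi).$$
By the polar decomposition, $U$ is within $O(\xi)$ of an orthogonal matrix. Weyl's inequality then puts the eigenvalues of $\Sigma_b$ within $O(\xi)$ of $(1,0,\dots,0)$, in some order.

Thus $R$ is within $O(\xi)$ of a zero–one matrix with a single one in each column. The rows of $R$ sum to one, so for small $\xi_0$ that matrix is a permutation. ∎

### B.2 Proof of Theorem 4.1

**Order one.** For an event $\mathcal E$ determined by the record, expand
$$\mathbb 1_{\mathcal E}Z_cZ_{c'}^\top=\mathbb 1_{\mathcal E}(e_A+D_c)(e_A+D_{c'})^\top.$$
By Lemma B.1, its expectation differs from $\operatorname{diag}(\mathbb P(\mathcal E,A=a))$ by $O(\lambda^{-1/2}+\lambda^{-1})=O(b_1)$. By (4), the sampling error of the block version has expected norm $O(v_1)$. Hence
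$$T^{-\top}GT^{-1}=\Lambda_p+E,\qquad T^{-\top}G_kT^{-1}=\Lambda_p\operatorname{diag}(H[:,k])+E_k,$$
where $\zeta=\max\{\|E\|,\|E_1\|,\dots,\|E_K\|\}$ satisfies $\mathbb E\zeta\le L(b_1+v_1)$.

Suppose $\zeta\le p_0/2$. Then $G$ is positive definite, and the generalized Rayleigh quotients with and without $E,E_k$ differ by at most $4\zeta/p_0$. Generalized eigenvalues are unchanged by congruence. By Courant–Fischer, the sorted eigenvalues in Step 2 are within $4\zeta/p_0$ of the sorted entries of $H[:,k]$. So $|\widehat\Delta-\Delta|\le L\zeta$.

If $\zeta>p_0/2$, the same bound holds because the error is at most one. Take expectations.

**Higher orders.** Put $d=2j-1$ and condition on the first half of the data. Let $\eta=L\xi$ be the bound from Lemma B.2. If $\xi>\xi_0$ or $\eta>1$, the error is at most $1\le L\xi$. Otherwise, relabel the groups so that $\|R-I\|\le\eta\le1$. This does not change $\widehat\Delta$.

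Every monomial of $\mathrm{Maj}_j$ has degree between $j$ and $d$, and the absolute coefficients sum to at most $3^d$. Also $\mathrm{Maj}_j(\mathbf 1+y)=1-\mathrm{Maj}_j(-y)$. Therefore $\widehat I_a-\mathbb 1\{A=a\}$ is a polynomial with the same degree and coefficient bounds in the variables
$$y_l=(R^\top\bar Z_l)[a]-\mathbb 1\{A=a\}.$$
Its coefficients depend on $A$ only through their signs.

For a single proxy, $y_l$ is the sum of two terms. The first is a function of $A$ bounded by $\eta$. The second is $(R^\top D_c)[a]$, which given $A$ has mean zero and second moment at most $4/\gamma^2$.

Fix an event $\mathcal E$. By Lemma B.1, a monomial of degree $m\in[j,d]$, multiplied by $\mathbb 1_{\mathcal E}$ and its sign, has expectation at most
$$\sum_{i=0}^m\binom mi\eta^{m-i}\Big(\frac{4d}\lambda\Big)^{i/2}\le\big(\eta+3\sqrt{j/\lambda}\big)^m\le L^j(\eta+b_j)$$
in absolute value. The last step uses $\eta\le1$ and $j\le\lambda$. Thus
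$$\big|\mathbb E[\mathbb 1_{\mathcal E}\widehat I_a]-\mathbb P(\mathcal E,A=a)\big|\le L^j(\eta+b_j).$$

By (4) and the conditional independence of the blocks, $\|\widehat I_a\|_2\le3^d(12d/\tau)^{d/2}$. The sample mean of $\mathbb 1_{\mathcal E}\widehat I_a$ therefore has standard deviation at most $L^ju_j$.

Apply these bounds with $\mathcal E=\{F=k\}$ and with the sure event. The error of $\widehat H[a,k]$ is at most $1/p_0$ times the sum of the errors of the two means in Step 6. Averaging over the first half of the data gives
$$\mathbb E|\widehat\Delta-\Delta|\le L^j(b_j+u_j+\mathbb E\xi).$$
For $j\ge2$, Lemma B.2 and $\tau\le1$ give $\mathbb E\xi\le Lu_j$. If $T$ is known, the argument applies with $\eta=0$ for every $j\ge1$. ∎

### B.3 Proof of Proposition 4.2

By the chain rule,
$$I(A;W_S\mid F,S)\le I(A,F;W_S\mid S)=I(A;W_S\mid S)+I(F;W_S\mid A,S).$$
The proxies are independent given $A$, so the first term is at most
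$$t\,I(A;W_1)\le t\max_a\chi^2(r_a\,\|\,\mathrm{uniform})=(M-1)\tau.$$
For the second term, write $\mathsf H$ for entropy. Independence gives $\mathsf H(W_S\mid A,S)=\frac tC\mathsf H(W\mid A)$. Han's inequality gives $\mathsf H(W_S\mid A,F,S)\ge\frac tC\mathsf H(W\mid A,F)$. The second term is therefore at most $\frac tCI(F;W\mid A)\le\frac tC\ln K$. ∎

### B.4 Proof of Theorem 4.3 and Corollary 4.4

**Upper bound.** Use Theorem 4.1 with the best order $j$. For $j=0$, output $0$.

**Lower bound.** For a small constant $c>0$, Theorem 3.2 gives
$$\mathsf{Err}^*\ge c^{j+1}\min\{b_j,v_{j+1}\}\qquad(0\le j<J).\tag{5}$$
We also have
$$\mathsf{Err}^*\ge c^{J+1}b_J.\tag{6}$$
If $J=\lceil t/2\rceil$, this is the second claim of Theorem 3.2(a). If $J=\lfloor\lambda\rfloor$, it follows from Theorem 3.1, because $\lambda<J+1$ and $b_J\le1$.

Let $j$ be the first index for which $j=J$ or $b_j\le v_{j+1}$. By (5) or (6), $\mathsf{Err}^*\ge c^{j+1}b_j$. If $j\ge1$, then $b_{j-1}>v_j$, so (5) also gives $\mathsf{Err}^*\ge c^jv_j$. Averaging these bounds, and recalling that $v_0=0$, we obtain
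$$\mathsf{Err}^*\ge(c/2)^{j+1}(b_j+v_j)\ge\Phi(c/2).$$
If $T$ is known, use Theorem 3.2(a) in place of (b) for the case $j=0$ of (5).

**Fixed budget.** For fixed $t$, the factors $L^{\pm(j+1)}$ and the powers of $j$ and $t$ are constants. An index with $\lambda<j\le\lceil t/2\rceil$ has $b_j>1$, so including it changes the minimum by at most a constant factor. This proves Corollary 4.4. ∎
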